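# How many rounds of measurements does it take to synthesize a generalized coherent state?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many copies are needed to find a circuit for a generalized coherent state when each copy is measured once, with an observable in the associated Lie algebra, in $r$ adaptive rounds. Fix a compact simple Lie algebra of dimension $M$, and consider highest weights with $s$ nonzero Dynkin labels at prescribed nodes, each at most $\Lambda$. For $r<s$, the worst-case number of copies for trace distance $\epsilon$ is $\epsilon^{-2}+\epsilon^{-1}(\Lambda/\epsilon)^{1/(2^r-1)}$, up to one logarithm and constants that depend on the algebra. At $r=s$ the dependence on $\Lambda$ disappears: $O(M^3\log(M/\delta)/\epsilon^2)$ copies suffice for confidence $1-\delta$. Somma stated this last bound for a single round. In that form it fails already for $\mathfrak{su}(3)$, for every choice of observables in the algebra and every estimator. With $s+1$ rounds, these observables asymptotically attain the optimal mean infidelity of collective measurements, including the constant.

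## I. Introduction

A generalized coherent state (GCS) is determined by the expectation values of the $M$ observables that span a Lie algebra $\mathfrak h$. Somma [1] turned this fact into a method for tomography and circuit synthesis. One estimates the expectation values, assembles them into a Hamiltonian in $\mathfrak h$, and diagonalizes it by Jacobi rotations [2]. The rotations form the circuit. The number of copies is stated to be $O(M^3\log(M/\delta)/\epsilon^2)$, with no dependence on the representation.

Bounds of this kind are now known for more powerful measurements. West, Visnevskyi, Grinko, and Larocca [3] show that a collective measurement on $O((D+\log(1/\delta))/\epsilon^2)$ copies suffices, where $D<M/2$ is the complex dimension of the manifold of GCSs. The fermionic case appears in Ref. [4], and coherent-state POVMs can be implemented by many weak measurements of one system [5]. These results do not say what can be done with one projective measurement of an element of $\mathfrak h$ per copy.

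Here we show that the answer depends on the number of rounds in which the observables are chosen. For simple $\mathfrak h$, a bound that is uniform in the size of the Dynkin labels exists if and only if there are at least as many rounds as nonzero labels. This number is also the second Betti number of the manifold of GCSs. The reason is that fluctuations due to a large label hide the smaller labels until the measurements have been aligned with it. In the worst case, each round removes only one such layer.

The closest earlier work concerns bosonic Gaussian states and Gaussian measurements. There, adaptive unsqueezing nearly removes the dependence on the energy [6], and adaptivity is necessary [7]. Chen, Gong, Ye, and Zhang [8] obtained, for a single mode, a tradeoff between rounds and copies with the same exponents as ours, the energy playing the role of $\Lambda$. Our upper bound for $r<s$ shares their square-root recursion. In their setting no finite number of rounds removes the energy, whereas our tradeoff ends abruptly at $r=s$. Their lower bound tracks the Fisher information about one squeezing angle. Ours hides independent parameters in a chain of subgroups, and must control lattice-valued outcomes in arbitrarily degenerate bases. Our last result adapts the displaced-null measurements of Girotti, Godley, and Guţă [9] to observables in $\mathfrak h$, uniformly over representations.

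Section II collects facts about GCSs, and Sec. III states the problem and the results. Section IV gives the protocols and Sec. V the lower bounds. Section VI discusses consequences. Two lemmas are proved in the appendices.

## II. Generalized coherent states

Let $\mathfrak h$ be a compact simple Lie algebra of observables, with bracket $[X,Y]=i(XY-YX)$, dimension $M$, and rank $R\le\sqrt M$. Let $G$ be its simply connected group, and write $g\cdot X=gXg^\dagger$. We use the invariant inner product in which long roots have $|\alpha|^2=2$, and regard weights as elements of the Cartan subalgebra $\mathfrak h_D$. Standard facts can be found in Ref. [10].

There is an orthogonal decomposition $\mathfrak h=\mathfrak h_D\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha$ into $\mathfrak h_D$ and the real root planes. Let $O_1,\dots,O_M$ be an orthonormal basis adapted to it, and let $X_\alpha$ be the component of $X$ in $\mathfrak p_\alpha$. For $H\in\mathfrak h_D$ and $z$ in the maximal torus $T$, whose characters we denote by $\chi_\mu$,

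$$|[H,X]|^2=\sum_{\alpha>0}(\alpha,H)^2|X_\alpha|^2,\qquad |z\cdot X-X|^2=\sum_{\alpha>0}|\chi_\alpha(z)-1|^2|X_\alpha|^2. \tag{1}$$

Every element is conjugate to one in $\mathfrak h_D$, so $|[X,Y]|^2\le2|X|^2|Y|^2$.

The fundamental weights satisfy $(\omega_i,\alpha)\in\{0\}\cup[1/3,6]$ for $\alpha>0$. Since $\sum_{\alpha>0}(\alpha,H)^2=|H|^2\sum_{\alpha>0}|\alpha|^2/R$ and $|\alpha|^2\ge2/3$, we also have $|\omega_i|^2\le54R$.

Write the highest weight as $\lambda=\sum_{i\in S}a_i\omega_i$, with integer labels $a_i\ge1$. We call $S$ the support and set $s=|S|$. The GCSs are

$$g|\lambda\rangle=\bigotimes_{i\in S}(g|\omega_i\rangle)^{\otimes a_i},\qquad g\in G. \tag{2}$$

They form a manifold of complex dimension $D=\#\{\alpha>0:(\lambda,\alpha)>0\}$.

The expectation of $X$ in $g|\lambda\rangle$ is $(X,g\cdot\lambda)$. A dominant $H\in\mathfrak h_D$ takes its largest eigenvalue on the highest-weight state, so

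$$(H,u\cdot\omega_i)\le(H,\omega_i)\qquad\text{for all }u\in G. \tag{3}$$

The variance of $X$ in $|\lambda\rangle$ is $\frac12\sum_{\alpha>0}(\lambda,\alpha)|X_\alpha|^2$. Comparison with Eq. (1) gives

$$\operatorname{Var}_{g|\lambda\rangle}(X)\le\tfrac32q_g(X),\qquad q_g(X):=\sum_ia_i|[X,g\cdot\omega_i]|^2. \tag{4}$$

We measure the error of an estimate $f$ of $g$ by

$$v(f)=\sum_ia_i|f\cdot\omega_i-g\cdot\omega_i|^2 .$$

In the $i$th fundamental representation, the observable $f\cdot\omega_i$ has top eigenvector $f|\omega_i\rangle$ and gap at least $1/3$. Its expectation in $g|\omega_i\rangle$ lies $|f\cdot\omega_i-g\cdot\omega_i|^2/2$ below the top. Adding the resulting infidelities over the factors of Eq. (2),

$$1-|\langle\lambda|f^\dagger g|\lambda\rangle|^2\le\tfrac32v(f). \tag{5}$$

## III. Statement of the problem

The algebra and $\lambda$ are known, and we receive at most $N$ copies of an unknown $g|\lambda\rangle$. In one *round*, a protocol chooses a list of observables in $\mathfrak h$, using earlier outcomes and private randomness. Each is measured projectively on a fresh copy, which is then discarded. For every $g$, the output must be within trace distance $\epsilon$ of $g|\lambda\rangle$ with probability at least $1-\delta$. The method of Ref. [1] has one round.

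Our protocols output a product of root rotations $e^{iX}$, $X\in\mathfrak p_\alpha$, to be applied to $|\lambda\rangle$. Our lower bounds allow any output state and unlimited computation.

Let $N_r$ be the number of copies needed with $r$ rounds and $\delta=1/3$, maximized over all $\lambda$ with support $S$ and labels at most $\Lambda$. Define

$$B_r=\epsilon^{-1}(\Lambda/\epsilon)^{1/(2^r-1)} .$$

**Theorem 1.** *Let $\mathfrak h$ be compact simple, $S$ nonempty, $\Lambda\ge1$, and $0<\epsilon\le1/10$. There are $c,C>0$, depending only on $\mathfrak h$, such that*

$$c\Big(\epsilon^{-2}+\frac{B_r}{\log B_r}\Big)\le N_r\le C(\epsilon^{-2}+B_r)\qquad(1\le r<s),$$

$$c\,\epsilon^{-2}\le N_r\le C\epsilon^{-2}\qquad(r\ge s).$$

*For confidence $1-\delta$, the upper bounds are $O(M^5(\epsilon^{-2}+B_r)\log(M/\delta))$ and $O(M^3\epsilon^{-2}\log(M/\delta))$, respectively, with absolute constants. Apart from processing the outcomes into estimates, each round costs $O(M^4\log(M\Lambda/\epsilon))$ arithmetic operations.*

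**Theorem 2.** *Fix a compact simple $\mathfrak h$ and let $N\to\infty$. A protocol with $s+1$ rounds has mean infidelity at most $(D+o(1))/N$ on every GCS. Every protocol, even one with collective measurements, has mean infidelity at least $(D-o(1))/N$ on some GCS. Both $o(1)$ terms are uniform in $\lambda$.*

We do not close the logarithmic gap in Theorem 1, nor do we claim that its powers of $M$ are optimal.

## IV. Unitary operations from several rounds

### A. One round

A round runs the method of Ref. [1] in the frame of the current estimate $f$. It has a precision parameter $0<\gamma\le1$.

Let $\sigma_m^2$ be the variance of $f\cdot O_m$ in the unknown state. With $O((M/\gamma)\log(M/\delta))$ copies, a median of means estimates the expectation of $f\cdot O_m$ with error

$$|\xi_m|\le\sigma_m\sqrt{\gamma/M}, \tag{6}$$

except with probability $\delta/M^2$ [11]. This does not require knowing $\sigma_m$. The round thus uses $O(M^2\gamma^{-1}\log(M/\delta))$ copies. We run at most $R$ such rounds, so we may assume that Eq. (6) always holds.

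The estimates are the coordinates of $\tilde F=g\cdot\lambda+\xi$, where $\xi=\sum_m\xi_m\,f\cdot O_m$. We diagonalize $f^{-1}\cdot\tilde F$. Each Jacobi step is a root rotation, costs $O(M^3)$ operations, and multiplies the squared distance to $\mathfrak h_D$ by $1-\Omega(1/M)$ [1, 2]. At most $M$ Weyl reflections then make the diagonal part dominant. Appending these $O(M\log(M\Lambda/\gamma))$ rotations to $f$ gives $f'$ such that

$$f'\cdot H=g\cdot\lambda+\xi+\xi',\qquad H\text{ dominant},\qquad|\xi'|^2\le\gamma . \tag{7}$$

**Lemma 1.** *Let $A=216R$ and $C_1=2000$. For every $i\in S$,*

$$a_i|f'\cdot\omega_i-g\cdot\omega_i|^2\le\min\big\{Aa_i,\;C_1\gamma\,(1+v(f)/a_i)\big\}. \tag{8}$$

*Proof.* The first bound follows from $|\omega_i|^2\le54R$. For the second, set $v=v(f)$ and

$$Y=f'\cdot\omega_i-g\cdot\omega_i,\qquad \varphi_j=-(g\cdot\omega_j,Y),\qquad E=\sum_ja_j\varphi_j=-(g\cdot\lambda,Y).$$

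By Eq. (3), every $\varphi_j\ge0$. Also $\varphi_i=|Y|^2/2$, so $|Y|^2\le2E/a_i$. Equation (3) further gives $(f'\cdot H,Y)\ge0$, and hence

$$E\le(\xi+\xi',Y). \tag{9}$$

The function $u\mapsto(g\cdot\omega_j,\;g\cdot\omega_i-uf'\cdot\omega_i)$ is nonnegative on $G$ and equals $\varphi_j$ at the identity. Its gradient there has norm $|[f'\cdot\omega_i,g\cdot\omega_j]|=|[Y,g\cdot\omega_j]|$. Along $u=e^{itX}$ with $|X|=1$, its second derivative has modulus at most $|[X,g\cdot\omega_j]|\,|[X,uf'\cdot\omega_i]|\le36$. Taylor's theorem in the direction of steepest descent gives $|[Y,g\cdot\omega_j]|^2\le72\varphi_j$. Therefore $q_g(Y)\le72E$.

The triangle inequality gives $q_g(X)\le2q_f(X)+4v|X|^2$, and likewise with $q_f$ and $q_g$ exchanged. Thus $\sigma_m^2\le3q_f(f\cdot O_m)+6v$. The form $q_f$ is diagonal in the basis $f\cdot O_m$, so the coordinates $Y_m$ of $Y$ in this basis satisfy

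$$\sum_m\sigma_m^2Y_m^2\le3q_f(Y)+6v|Y|^2\le6q_g(Y)+18v|Y|^2\le(432+36v/a_i)E .$$

Equations (6), (7), (9) and the Cauchy–Schwarz inequality now give

$$E\le\sqrt{\gamma(432+36v/a_i)E}+\sqrt{2\gamma E}.$$

Hence $a_i|Y|^2\le2E\le1736\gamma(1+v/a_i)$. ∎

### B. Number of rounds and copies

We start from $f=1$ and write $v_t$ for the error after $t$ rounds.

*With $s$ rounds.* Sort the labels as $a_1\ge\dots\ge a_s$, and use $\gamma=1/(5C_1s)$ in the first $s-1$ rounds. We claim that

$$v_t\le2A(s-t)a_{t+1}\qquad(0\le t<s). \tag{10}$$

This holds at $t=0$. In round $t$, the nodes $i>t$ contribute at most $A(s-t)a_{t+1}$, by the first bound in Eq. (8). By the second bound and induction, each node $i\le t$ contributes at most

$$C_1\gamma\,\big(1+2A(s-t+1)\big)\le A(s-t)/s.$$

This proves Eq. (10).

In the last round take $\gamma=\epsilon^2/(5sAC_1)$. Since $v_{s-1}\le2Aa_s$, we get $v_s\le sC_1\gamma(1+2A)\le3\epsilon^2/5$. By Eq. (5), the trace distance is below $\epsilon$. The total number of copies is $O(sRM^2\epsilon^{-2}\log(M/\delta))$, and $sR\le M$.

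*With $r<s$ rounds.* Use the same $\gamma$ throughout, and put $\kappa=4R^2AC_1\gamma$. Summing Eq. (8) and using $\min\{x,y\}\le\sqrt{xy}$, we obtain

$$v_t\le\max\{\kappa,\sqrt{\kappa v_{t-1}}\}\qquad\text{and}\qquad v_t\le\kappa(1+v_{t-1}).$$

Applying the first inequality $r-1$ times and then the second gives

$$v_r\le\kappa+\kappa^2+\big(\kappa^{2^r-1}v_0\big)^{2^{1-r}} .$$

We have $v_0\le AR\Lambda$ and $B_r^{2^r-1}=\Lambda\epsilon^{-2^r}$. Choosing $1/\kappa=5AR(\epsilon^{-2}+B_r)$ makes each term at most $\epsilon^2/5$. The total is $O(R^6M^2(\epsilon^{-2}+B_r)\log(M/\delta))$ copies. This proves the upper bounds of Theorem 1.

### C. One further round

From here on, constants may depend on $\mathfrak h$ but not on $\lambda$.

Let $\mathfrak p$ be the sum of the $D$ planes $\mathfrak p_\alpha$ with $(\lambda,\alpha)>0$. For $X\in\mathfrak p$,

$$iX|\lambda\rangle=\sum_\alpha z_\alpha(X)|\alpha\rangle,$$

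where $|\alpha\rangle$ is a fixed unit vector of weight $\lambda-\alpha$. The map $z:\mathfrak p\to\mathbb C^D$ is a real-linear isomorphism, and $\|z(X)\|^2\ge|X|^2/6$.

For $X,Y\in\mathfrak p$ we have $\|XY|\lambda\rangle\|\le C\|z(X)\|\|z(Y)\|$. To see this, let $x_l$ and $y_l$ be the norms of $X$ and $Y$ applied to the $l$th tensor factor of $|\lambda\rangle$. Both resulting vectors are orthogonal to that factor, so $\sum x_l^2=\|z(X)\|^2$ and $\sum y_l^2=\|z(Y)\|^2$. Split $XY|\lambda\rangle$ according to which factors are excited. The pieces with no excited factor, with factor $l$, and with factors $l,l'$ are mutually orthogonal. Their norms are at most $\sum_l x_ly_l$, $C|X|y_l$, and $x_ly_{l'}+x_{l'}y_l$. Summing squares proves the bound.

Expanding each exponential with its Taylor remainder then gives

$$e^{iY}e^{iX}|\lambda\rangle=|\lambda\rangle+\sum_\alpha z_\alpha(X+Y)|\alpha\rangle+O\big(\|z(X)\|^2+\|z(Y)\|^2\big). \tag{11}$$

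Use $s$ rounds and $O(N^{4/5}\log N)$ copies to reach $v(f)\le\eta:=N^{-4/5}$, with failure probability $N^{-2}$. Change frame so that $f=1$.

Let $\nu=\sum_{i\in S}\omega_i$, whose stabilizer fixes each $\omega_i$, $i\in S$. The map $X\mapsto e^{iX}\cdot\nu$ is a local diffeomorphism from $\mathfrak p$ to the orbit of $\nu$. Hence there is $X\in\mathfrak p$ with $|X|=O(\sqrt\eta)$ and $e^{iX}\cdot\omega_i=g\cdot\omega_i$ for all $i\in S$. The unknown state is $e^{iX}|\lambda\rangle$, up to a phase. For small $|X|$ we have $|e^{iX}\cdot\omega_i-\omega_i|\ge|[X,\omega_i]|/2$, so Eq. (4) gives $\|z(X)\|^2\le6\eta$.

Let $\tau=N^{-1/3}$. For $y\in\{\pm\tau,\pm i\tau\}$, choose $Y$ with $z_\alpha(Y)=y$ for all $\alpha$. Measure $e^{-iY}\cdot H$ on a quarter of the remaining copies, where $H\in\mathfrak h_D$ separates the weights. By Eq. (11), weight $\lambda-\alpha$ occurs with probability $|z_\alpha(X)+y|^2+O(\tau^3)$.

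The difference of the frequencies for $y=\pm\tau$, divided by $4\tau$, therefore estimates $\operatorname{Re}z_\alpha(X)$ with bias $O(\tau^2)$. Since $\eta=o(\tau^2)$, its variance is at most $(1+o(1))/(2N)$. The other two settings estimate $\operatorname{Im}z_\alpha(X)$ in the same way.

Project the estimate onto the ball of radius $\sqrt{6\eta}$, which cannot increase its error, and call the result $z(\hat X)$. Its mean squared error is at most $(D+o(1))/N$. By Eq. (11),

$$\|e^{i\hat X}|\lambda\rangle-e^{iX}|\lambda\rangle\|\le\|z(\hat X)-z(X)\|+O(\eta),$$

and $\eta^2=o(1/N)$. Diagonalizing $e^{i\hat X}\cdot\lambda$ converts the estimate into root rotations with negligible error. This proves the first half of Theorem 2.

## V. Lower bounds

### A. A family of hard states

The Dynkin diagram is a tree. Number $S$ as $1,\dots,s$ so that each $t<s$ is a leaf of the smallest subtree containing $t,\dots,s$. After nodes $1,\dots,t-1$ are deleted, the nodes $t,\dots,s$ then lie in one connected component. Let $K_t$ be the connected simple subgroup of that component. We have $G=K_1\supset\dots\supset K_s$, and $K_t$ fixes $|\omega_j\rangle$ for $j<t$. Put $\nu_t=\omega_1+\dots+\omega_t$.

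Every observable is $k^{-1}\cdot H$ for some $k\in G$ and $H\in\mathfrak h_D$. Its outcome on $\psi$ is a function of a weight drawn from $P[k\psi]$, where

$$P[\phi](\mu)=\|\Pi_\mu\phi\|^2$$

and $\Pi_\mu$ projects onto weight $\mu$. We give the protocol the weight itself. Tensor products of states become convolutions of these distributions.

We use the Hellinger distance $\mathsf H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It bounds the total variation distance and does not increase under a common convolution. Its square is jointly convex and subadditive over products.

The next lemma says that a layer with unknown orientation hides the later layers, whichever frame $k$ is used. It is proved in Appendix A.

**Lemma 2.** *Let $t<s$ and $k\in G$, and let $g$ be Haar random in $K_t$. There is a random variable $\Gamma(g)$ with $\Pr(\Gamma>x)\le C/x$ for all $x>0$, where $C$ depends only on $\mathfrak h$, and with the following property. For every integer $a\ge1$, every $j>t$, and all unit vectors $\phi,\phi'$ in $U_j=\operatorname{span}K_t|\omega_j\rangle$,*

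$$\mathsf H\big(Q*P[k\phi],\,Q*P[k\phi']\big)\le\sqrt{\Gamma/a}\;\|\phi-\phi'\|,\qquad Q=P[kg|\nu_t\rangle]^{*a}. \tag{12}$$

Let $r<s$ and $b\ge2$, and take labels such that

$$a_j=1\ \ (j>r),\qquad a_r\ge b\epsilon^2,\qquad a_t\ge b\,a_{t+1}^2\ \ (t<r). \tag{13}$$

Let $u_1$ be a rotation for the simple root of node $r+1$ that moves $|\omega_{r+1}\rangle$ by trace distance $3\epsilon$, and by at most $5\epsilon$ in norm. It fixes the other $|\omega_j\rangle$. The unknown state is

$$g_1g_2\cdots g_r\,u\,|\lambda\rangle, \tag{14}$$

where $g_t$ is Haar random in $K_t$ and $u$ is uniform in $\{1,u_1\}$, all independently.

### B. Each round removes one layer

We show that success probability $2/3$ in $r$ rounds requires

$$N\ge c\,b/\log b. \tag{15}$$

Consider an *ideal* experiment in which round $t$ is performed on $g_1\cdots g_t|\lambda\rangle$, while success is still judged against Eq. (14). The transcript and the $g_t$ are then jointly independent of $u$. The two candidate states are $3\epsilon$ apart, so the success probability is at most $1/2$.

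Replace real rounds by ideal ones, starting from the first. The success probability changes by at most the sum over $t$ of the total variation distance between the real and ideal outcomes of round $t$. Each distance is averaged over the hidden variables and the ideal history before that round.

Condition on that history, the private randomness, and $g_1,\dots,g_{t-1}$. The frames of round $t$ are now fixed, and $g_t$ is still Haar random. For each frame $k$, apply Lemma 2 to $kg_1\cdots g_{t-1}$ with $g=g_t$.

The real and ideal states differ by the insertion of $h=g_{t+1}\cdots g_ru\in K_{t+1}$. This leaves the factors $j\le t$ of Eq. (2) unchanged. Since $a_j\ge a_t$ for $j\le t$, those factors supply the convolution factor $Q$ with $a=a_t$. Changing the other factors one at a time, the two distributions for one copy satisfy

$$\mathsf H\le\sqrt{\Gamma/a_t}\,\sum_{j>t}a_j\big\|h|\omega_j\rangle-|\omega_j\rangle\big\| .$$

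The sum is at most $2sa_{t+1}$ for $t<r$, and at most $5\epsilon$ for $t=r$. In both cases Eq. (13) gives $\mathsf H^2\le\min\{2,C\Gamma/b\}$. Integrating the tail of $\Gamma$, we find $\mathbb E\,\mathsf H^2\le C(\log b)/b$.

A round uses at most $N$ copies, so its mean total variation distance is at most $\sqrt{CN(\log b)/b}$. Thus $1/6\le r\sqrt{CN(\log b)/b}$, which proves Eq. (15).

To deduce Theorem 1, first note that distinguishing $|\lambda\rangle$ from $u_1|\lambda\rangle$ takes $\Omega(\epsilon^{-2})$ copies, because their $N$th tensor powers are within trace distance $3\epsilon\sqrt N$. This holds for any number of rounds, using any node with label 1. It settles the case $r\ge s$, and also the case $B_r<2\epsilon^{-2}$.

Otherwise take $b=B_r/2$, $a_r=\lceil b\epsilon^2\rceil$, and $a_t=\lceil ba_{t+1}^2\rceil$. Then $B_ra_r\le(B_r\epsilon)^2$ and $B_ra_t\le(B_ra_{t+1})^2$, so

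$$a_1\le B_r^{2^r-1}\epsilon^{2^r}=\Lambda .$$

These labels are admissible, and Eq. (15) completes the proof of Theorem 1.

### C. Collective measurements

The second half of Theorem 2 is the standard dimension-ratio argument, used for fermions in Ref. [4]. The Haar average of $n$ copies of a GCS is $\Pi^{(n)}/d_n$, where $\Pi^{(n)}$ projects onto the irreducible representation of highest weight $n\lambda$ and dimension $d_n$. Moreover $\Pi^{(N+1)}\le\Pi^{(N)}\otimes1$. A POVM $\{E_x\}$ with output states $\rho_x$ therefore has mean fidelity

$$\sum_x\frac{\operatorname{Tr}[(E_x\otimes\rho_x)\Pi^{(N+1)}]}{d_{N+1}}\le\frac{d_N}{d_{N+1}}=\prod_{\alpha>0:\,(\lambda,\alpha)>0}\Big(1-\frac1{N+1+(\varrho,\alpha)/(\lambda,\alpha)}\Big).$$

The equality is Weyl's dimension formula, with $\varrho$ the Weyl vector. Since $(\lambda,\alpha)\ge1/3$ in the product, it equals $1-D/N+O(N^{-2})$ uniformly in $\lambda$.

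## VI. Applications

*The one-round bound.* For $\mathfrak{su}(3)$ and $\lambda=a\omega_1+\omega_2$, Eq. (13) holds with $r=1$ and $b=a/\epsilon^2$. Every one-round protocol therefore needs $\Omega(a\epsilon^{-2}/\log(a/\epsilon))$ copies, although $M=8$. Two rounds need only $O(\epsilon^{-2})$.

The step of Ref. [1] that fails is the final estimate $\Delta=\Theta(\|O\|^2)$, which relates the spectral gap of the Hamiltonian to the largest norm of a basis observable. In this example $\Delta=1$ and $\|O\|=\Theta(a)$. The preceding bound in Ref. [1], which retains the factor $\|O\|^4/\Delta^2$, is not contradicted. When $s=1$, as for spin coherent states and Slater determinants, Sec. IV B proves the stated one-round bound, with medians of means as estimates.

*A strict hierarchy of rounds.* Fix $r$ and $\epsilon=1/10$, and take $\mathfrak{su}(r+2)$ with all $r+1$ labels nonzero. By Weyl's formula the representations fit into $n=O(M\log\Lambda)$ qubits. With observables in the algebra, $r$ rounds require $2^{\Omega(n)}$ copies in the worst case, while $r+1$ rounds require a number independent of $n$. In particular, no fixed number of rounds gives a representation-independent bound for all Lie algebras.

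## Appendix A: Proof of Lemma 2

We use the following consequence of duality for tori. If an element $\mu$ of the root lattice is outside the integer span $\mathbb Z\Psi$ of a set of roots $\Psi$, then some $z\in T$ satisfies

$$\chi_\beta(z)=1\ \ (\beta\in\Psi),\qquad\chi_\mu(z)\ne1. \tag{A1}$$

We only need this when $\mu$ is a root or a difference of two weights of a fundamental representation. There are finitely many pairs $(\Psi,\mu)$. Thus $z$ can be taken from a fixed finite set $\mathcal Z$, with $|\chi_\mu(z)-1|\ge c$. Likewise, whenever such a $\mu$ does lie in $\mathbb Z\Psi$, it is a sum of at most $C_0$ elements of $\pm\Psi$.

We also need the following lemma, proved in Appendix B.

**Lemma 3.** *Let $t<s$ and $y\in G$, and let $g$ be Haar random in $K_t$. There is $\Gamma_y(g)$ with $\Pr(\Gamma_y>x)\le C/x$, uniformly in $y$, such that for each $j>t$ some scalar $\zeta$ satisfies*

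$$\big\|(y-\zeta)|_{U_j}\big\|^2\le\Gamma_y\,|yg\cdot\nu_t-g\cdot\nu_t|^2 .$$

Put $X=kg\cdot\nu_t$, $w_\beta=|X_\beta|^2$, and $\Gamma'=\sum_{z\in\mathcal Z}\Gamma_{k^{-1}zk}$. A union bound gives $\Pr(\Gamma'>x)\le C/x$. Write $Q_\mu$ for the translate of $Q$ by $\mu$.

*Step 1: translation by a root.* Let $P=P[kg|\nu_t\rangle]$. Up to a constant, $\sqrt{w_\beta}$ is the modulus of the expectation, in $kg|\nu_t\rangle$, of the raising operator for $\beta$. Hence

$$\sqrt{w_\beta}\le C\sum_\mu\sqrt{P(\mu)P(\mu+\beta)} .$$

The number of weights is bounded, so for some $\mu$ both $P(\mu)$ and $P(\mu+\beta)$ are at least $cw_\beta$. Thus $P$ is a mixture that contains, with probability $\pi=2cw_\beta$, a fair coin on $\{\mu,\mu+\beta\}$. Extracting such a coin is a classical device for local limit theorems [12].

Among the $a$ samples that make up $Q$, the number $m$ of coins has law $\operatorname{Bin}(a,\pi)$. The quantity $\mathsf T(P,P')=\sum(P-P')^2/(P+P')$ satisfies $\mathsf H^2\le\mathsf T\le2\mathsf H^2$. For $\operatorname{Bin}(m,1/2)$ and its unit translate, Pascal's rule gives $\mathsf T=2/(m+1)$. Condition on $m$ and on the other samples, and use convexity:

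$$\mathsf H^2(Q,Q_\beta)\le\mathbb E\frac2{m+1}\le\frac2{a\pi}\le\frac C{aw_\beta}. \tag{A2}$$

*Step 2: translations that are easy to detect are rare.* Let $p=P[k\phi]$ and $p'=P[k\phi']$. Let $n$ be the number of weights of the $j$th fundamental representation, and set $m_\mu=\|\Pi_\mu k|_{U_j}\|\le1$. Choose $\mu_0$ maximizing $p_\mu+p'_\mu$, so that $m_{\mu_0}^2\ge1/n$. We claim that, for $\mu\ne\mu_0$,

$$m_\mu^2\,\mathsf H^2(Q_\mu,Q_{\mu_0})\le C\Gamma'/a. \tag{A3}$$

Let $\tau$ be the largest of the numbers $w_\beta$ such that $\mu-\mu_0\in\mathbb Z\{\beta:w_\beta\ge\tau\}$. It exists because $\mu-\mu_0$ is in the root lattice. If $\tau>0$, Eq. (A2) and the triangle inequality give $\mathsf H^2(Q_\mu,Q_{\mu_0})\le C/(a\tau)$.

By maximality, $\mu-\mu_0\notin\mathbb Z\{\beta:w_\beta>\tau\}$. Take the corresponding $z\in\mathcal Z$. Equation (1) gives $|z\cdot X-X|^2\le4M\tau$. Lemma 3, with $y=k^{-1}zk$, then yields a scalar $\zeta$ such that every weight $\mu'$ satisfies

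$$|\chi_{\mu'}(z)-\zeta|^2m_{\mu'}^2=\|\Pi_{\mu'}k(y-\zeta)|_{U_j}\|^2\le C\Gamma'\tau .$$

Since $|\chi_\mu(z)-\chi_{\mu_0}(z)|\ge c$, one of these two values is at least $c/2$ from $\zeta$. Hence

$$m_\mu^2/n\le\min\{m_\mu^2,m_{\mu_0}^2\}\le C\Gamma'\tau .$$

Multiplying the two bounds proves Eq. (A3). If $\tau=0$, then $m_\mu=0$ and Eq. (A3) is immediate.

*Step 3: summing over weights.* Pointwise,

$$Q*p-Q*p'=\sum_{\mu\ne\mu_0}(p_\mu-p'_\mu)(Q_\mu-Q_{\mu_0}).$$

By the choice of $\mu_0$, we also have $Q*p+Q*p'\ge(p_\mu+p'_\mu)(Q_\mu+Q_{\mu_0})$ for each $\mu\ne\mu_0$. The Cauchy–Schwarz inequality gives

$$\mathsf T(Q*p,Q*p')\le n\sum_{\mu\ne\mu_0}\frac{(p_\mu-p'_\mu)^2}{p_\mu+p'_\mu}\,\mathsf T(Q_\mu,Q_{\mu_0}).$$

The fraction is at most $2(\sqrt{p_\mu}-\sqrt{p'_\mu})^2\le2m_\mu^2\|\phi-\phi'\|^2$. Equation (A3) now proves Eq. (12), with $\Gamma=C\Gamma'$. ∎

## Appendix B: Proof of Lemma 3

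Give $G$ its bi-invariant metric. The orbit of a fixed $\nu\in\mathfrak h$ is a compact embedded manifold. Consequently, an element that moves $\nu$ by $e$ lies within $Ce$ of the stabilizer of $\nu$.

Let $L_t$ be the stabilizer of $\nu_t$, with $\nu_0=0$ and $L_0=G$. It is connected and fixes $\omega_1,\dots,\omega_t$. The group $K_t$ is a simple factor of $L_{t-1}$.

*Step 1: reduction to $K_t$.* Put $e=|yg\cdot\nu_t-g\cdot\nu_t|$. Then $g^{-1}yg$ is within $Ce$ of $L_t$. So $y$ moves both $g\cdot\nu_{t-1}=\nu_{t-1}$ and $g\cdot\omega_t$ by at most $Ce$.

Choose a point $y'\in L_{t-1}$ nearest to $y$. This choice does not depend on $g$, and $y'$ is within $Ce$ of $y$. Write $y'=y_1y_2$, where $y_1\in K_t$ and $y_2$ lies in the product of the center and the other simple factors of $L_{t-1}$. The element $y_2$ commutes with $K_t$ and preserves the line of $|\omega_j\rangle$ for $j\ge t$. It therefore acts as a scalar on $U_j$ and fixes $g\cdot\omega_t$. It follows that

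$$|y_1g\cdot\omega_t-g\cdot\omega_t|\le Ce. \tag{B1}$$

*Step 2: reduction to finitely many elements.* Write $y_1=why^{\phantom{1}}_0$ with $y_0=w^{-1}$, where $w\in K_t$ and $h$ lies in the maximal torus of $K_t$. Let $\theta=\max_\alpha|\chi_\alpha(h)-1|$, over the roots of $K_t$. Then $y_1$ is within $C\theta$ of the center of $K_t$, which acts by scalars on $U_j$. Thus, for some $\zeta$,

$$\|(y-\zeta)|_{U_j}\|\le C(e+\theta). \tag{B2}$$

If $\theta=0$ we are done. Otherwise let $\Psi$ be the set of roots of $K_t$ with $|\chi_\alpha(h)-1|<\theta/C_0$. A root attaining $\theta$ is not a sum of at most $C_0$ elements of $\pm\Psi$, so it lies outside $\mathbb Z\Psi$. Equation (A1), applied in $K_t$, gives a noncentral torus element $z\in K_t$ with $\chi_\alpha(z)=1$ on $\Psi$. It belongs to a fixed finite set and does not depend on $g$.

The point $X=w^{-1}g\cdot\omega_t$ is uniform on the orbit $\mathcal O=K_t\cdot\omega_t$. By Eqs. (B1) and (1),

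$$Ce\ge|h\cdot X-X|\ge\frac\theta{2C_0}\,|z\cdot X-X|. \tag{B3}$$

*Step 3: the volume near the fixed points.* The weight $\omega_t$ has a nonzero component in the simple Lie algebra of $K_t$, so the differences of points of $\mathcal O$ span that algebra. A noncentral $z$ therefore acts nontrivially on $\mathcal O$.

The orbit is a compact connected oriented manifold. Since $K_t$ is connected, $z$ is an orientation-preserving isometry of it. Its fixed set is thus a finite union of closed submanifolds of positive even codimension [13]. The differential of $z$ has no eigenvalue 1 in the normal directions. With compactness, this shows that $|z\cdot X-X|$ is at least a constant times the distance from $X$ to the fixed set. The codimension is at least two, so

$$\Pr\big(|z\cdot X-X|^2\le\eta\big)\le C\eta .$$

By Eqs. (B2) and (B3), the lemma holds with $\Gamma_y=C(1+|z\cdot X-X|^{-2})$. ∎
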